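# Both Winning Strategies from One Kind of Progress Measure, in Time Governed by Cycle Transversals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gazda and Willemse showed that Small Progress Measures can deliver the winning strategies of both players in $O(dm(n/\lfloor d/2\rfloor)^{\lfloor d/2\rfloor})$ time. For a fixed number $d$ of priorities, later lifting algorithms need time $mn$ up to logarithmic factors. We define a progress measure whose range is determined by $d$ and by the size of a vertex set meeting all cycles won by the opponent, and we derive both strategies from measures of this one kind. For fixed $d$ this gives a deterministic algorithm running in $O(m\tau\log^{\lceil d/2\rceil+3}n)$ time. Here $\tau\le n$ is the smaller of the fractional transversal numbers of the two players' cycles, taken to be at least 1. For fixed $d\ge3$ we also obtain the worst-case bound $O(mn\log^{\lceil d/2\rceil-2}n)$, which is $O(mn)$ for four priorities. We do not improve the recent polynomial bounds for unrestricted $d$.

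## 1 Introduction

In a parity game, two players, *even* and *odd*, move a token forever through a directed graph whose vertices carry priorities. The least priority seen infinitely often decides who wins. Every vertex is won by one of the players, with a strategy that needs no memory [8, 21]. In verification and synthesis the strategies matter as much as the winning regions, since they are the controllers and counterexamples that one wants to construct.

Consider a game with $n$ vertices, $m$ edges and priorities $0,\dots,d-1$. Jurdziński's Small Progress Measures algorithm [12] finds both winning regions, but a strategy for one player only. The other strategy used to require a run on the dual game, which can be much more expensive. Gazda and Willemse [11] removed this need and obtained both strategies in $O(dm(n/\lfloor d/2\rfloor)^{\lfloor d/2\rfloor})$ time. Schewe [19] obtains both in $O(mn)$ time for three priorities.

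The bounds have since changed considerably. Calude et al. [2] gave a quasi-polynomial algorithm. A recent preprint of OpenAI [18], explained by Fearnley [10], gives a polynomial one. Comin [6] derives the explicit bound $O(m+n^{40}(d+1))$ from an algorithm of Hajiaghayi and Mittal.

With few priorities, the succinct progress measures of Jurdziński and Lazić [13] remain far faster. They lift over a universal tree [7] which, for fixed $d$, has $\Theta(\eta\log^{\lfloor d/2\rfloor-1}\eta)$ leaves, where $\eta$ counts the vertices of odd priority. The second strategy again comes from the dual game, so both together cost $O(mn\log^{\lceil d/2\rceil-1}n)$ time. For dense games there are also bounds of $O(n^2)$ for two priorities [3] and $O(n^{5/2})$ for three [4]. Mnich, Röglin and Rösner [17] treat games in which one player owns only $k$ vertices, in time subexponential in $k$.

These progress measures make room for every vertex of odd priority, although their only purpose is to exclude *odd cycles*, that is, cycles whose least priority is odd. Our *first* contribution is a measure that makes room only for a set of vertices meeting all odd cycles (Section 3). These vertices may have any priorities.

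Our *second* contribution extends the theorem of Gazda and Willemse to these measures, over arbitrary universal trees (Sections 4 and 5). The extension is needed because a small set meeting the odd cycles says nothing about the dual game.

Our *third* contribution removes the need to know the set (Section 6). Let $\tau$ be the least total weight that can be put on the vertices so that every odd cycle, or else every even cycle, has weight at least 1. If this is 0, put $\tau=1$. For fixed $d$, both regions and both strategies can be computed in time
$$O\big(m\,\tau\log^{\lceil d/2\rceil+3}n\big).$$
Up to rounding up to 1, $\tau$ is at most each of the following:

- the number of vertices with priorities of either one parity;
- the size of a smallest feedback vertex set;
- $n/g$, if all odd cycles, or all even cycles, have at least $g$ vertices.

The earlier lifting bounds for both strategies are thus improved by a polynomial factor whenever $\tau\le n^{1-\varepsilon}$. A similar bound holds with $\tau$ replaced by the number of vertices at which one of the players has a choice.

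When $\tau=\Theta(n)$ the gain is modest. Section 7 saves one logarithmic factor in the worst case for every fixed $d\ge4$. For unrestricted $d$ our algorithms are quasi-polynomial and do not improve on [6, 18].

## 2 Preliminaries

We work on a word RAM, assume $n\ge2$, and write $\lg$ for $\log_2$.

### 2.1 Parity Games

A parity game $G=(V,E,\mathcal P,(V_\Diamond,V_\square))$ consists of a finite directed graph in which every vertex has a successor, a priority function $\mathcal P:V\to\{0,\dots,d-1\}$ with $d\ge2$, and a partition of $V$ between the players $\Diamond$ (even) and $\square$ (odd). The owner of the current vertex chooses the next one. Player $\Diamond$ wins a play if the least priority occurring infinitely often is even. The winning regions $\mathsf{Win}_\Diamond(G)$ and $\mathsf{Win}_\square(G)$ partition $V$, and each is won by a single positional strategy [8, 21]. All strategies below are positional.

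We write $G\cap A$ for the restriction of $G$ to $A$, and $G\setminus A$ for its restriction to $V\setminus A$. The *dual* game is obtained by adding 1 to all priorities and exchanging the owners. This exchanges the roles of the players.

Let $\bigcirc$ be a player. A *$\bigcirc$-dominion* is a set on which $\bigcirc$ has a winning strategy that keeps the play inside the set. A game is a *$\bigcirc$-paradise* if $\bigcirc$ wins all its vertices. The *$\bigcirc$-attractor* of a set consists of the vertices from which $\bigcirc$ can force a visit to that set. It can be computed, with a strategy, in linear time. The following facts are standard [21].

**Lemma 1.**

(a) Let $A$ be a $\bigcirc$-attractor. Then $G\setminus A$ is a game, and no vertex of $\bigcirc$ outside $A$ has an edge into $A$. Every dominion of the opponent in $G\setminus A$ is a dominion in $G$, with the same strategy.

(b) Let $D$ be a $\bigcirc$-dominion, $A$ its $\bigcirc$-attractor, and $D'$ a possibly empty $\bigcirc$-dominion of $G\setminus A$. Then $A\cup D'$ is a $\bigcirc$-dominion. It is won by combining the strategies on $D$ and $D'$ with the attractor strategy on $A\setminus D$.

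(c) Suppose $G$ has no priority 0, and let $B$ be the $\square$-attractor of the vertices of priority 1. Suppose $\sigma$ wins all of $G\setminus B$ for $\square$. Then $\sigma$, the attractor strategy, and arbitrary moves at priority 1 together win all of $G$.

*Proof.* Part (a) follows from the definition of attractors. In (b), a play either stays in $D'$, or enters $A$ and then ends up in $D$. In (c), a play either visits $B$, and hence priority 1, infinitely often, or ends up in $G\setminus B$. ∎

A cycle is *odd* or *even* according to the parity of its least priority. A *transversal* is a set of vertices meeting every odd cycle. Its fractional counterpart is
$$\tau_\square=\min\Big\{\sum_{v}y_v \;:\; y\ge0,\ \sum_{v\in C}y_v\ge1\text{ for every odd cycle }C\Big\}.$$
Define $\tau_\Diamond$ likewise for even cycles, and put $\tau=\max\{1,\min\{\tau_\square,\tau_\Diamond\}\}$.

### 2.2 Progress Measures and Universal Trees

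For a sequence $x$, let $x|_i$ be its prefix of length $i$. Sequences of equal length are compared lexicographically.

**Proposition 2** (Jurdziński [12]). Let a finite graph have priorities in $\{0,\dots,2h\}$ and no odd cycle. Then there is a map $\mu$ from its vertices to $\mathbb N^h$ such that every edge $(v,w)$ satisfies

- $\mu(v)|_i\ge\mu(w)|_i$ if $\mathcal P(v)=2i$;
- $\mu(v)|_i>\mu(w)|_i$ if $\mathcal P(v)=2i-1$.

A *tree of height $h$* is a finite, nonempty, prefix-closed set of sequences of natural numbers whose maximal elements, the *leaves*, all have length $h$. The *depth* of a node is its length. An *embedding* is an injection preserving the root, the parent relation and the order of siblings. A tree is *$\ell$-universal* if every tree of the same height with at most $\ell$ leaves embeds in it.

We write $U_j$ for the nodes of $U$ of depth at most $j$, and $|U_j|$ for their number. If $U$ is $\ell$-universal then so is $U_j$, because a tree of height $j$ can be extended by paths without adding leaves.

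We use the trees of Jurdziński and Lazić [13] in the following form. The root of $U(r,h)$ has *rank* $r$. A node of rank $s$ and depth less than $h$ has children numbered $1,\dots,2^{s+1}-1$. The rank of child $a$ is the exponent of 2 in $a$.

**Lemma 3.** The tree $U=U(r,h)$ is $(2^{r+1}-1)$-universal, and for $h\ge1$
$$\sum_{j=1}^h|U_j|\le2^{r+1}\binom{r+h+1}{h-1}.$$

*Proof.* We prove universality by induction on $h$. Let the subtrees below the root of a given tree have $\ell_1,\ell_2,\dots$ leaves. Allot them consecutive intervals of these lengths in $\{1,\dots,2^{r+1}-1\}$. The $i$th interval contains a multiple of $2^{\lfloor\lg\ell_i\rfloor}$. By induction, the subtree at that child is $\ell_i$-universal.

A node of rank $s$ has $2^{s-s'}$ children of rank $s'\le s$. Hence $2^{r-r_j}$ nodes of depth $j\ge1$ have a given sequence of ranks $r\ge r_1\ge\dots\ge r_j$. For each value of $r_j$ there are at most $\binom{r+j-1}{j-1}$ such sequences. So there are fewer than $2^{r+1}\binom{r+j-1}{j-1}$ nodes of depth $j$. Summing gives $|U_j|\le2^{r+1}\binom{r+j}{j-1}$, and summing again gives the claim. ∎

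## 3 Progress measures that count only at a transversal

In this section $G$ has priorities in $\{0,\dots,2h\}$, $U$ is a tree of height $h\ge1$, and $X$ is a transversal of $G$.

A classical measure moves on to a new subtree at every odd priority. Ours only records that the old subtree has been left. The move to a new one is postponed until a vertex of $X$ is met. Positions between the nodes of a tree were used for a different purpose by Jurdziński, Morvan, Ohlmann and Thejaswini [14].

Give each node $x$ two *brackets*, $\mathrm{in}(x)$ and $\mathrm{out}(x)$. They stand for the moments at which a left-to-right depth-first traversal enters and leaves $x$. Let $\mathbb B(U)$ be the set of all brackets, ordered by time. Its least element $\bot$ and its greatest element $\top$ are the brackets of the root. The *span* of $x$ is the interval $\{b:\mathrm{in}(x)\le b<\mathrm{out}(x)\}$.

For a priority $p$, put $i=\lceil p/2\rceil$ and define
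$$
\mathsf{Step}_p(b)=\begin{cases}
\mathrm{in}(y)&\text{if $p$ is even and $b$ is in the span of a node $y$ of depth $i$,}\\
\mathrm{out}(y)&\text{if $p$ is odd and $b$ is in the span of a node $y$ of depth $i$,}\\
b&\text{if $b$ is in no such span.}
\end{cases}
$$
Let $\mathsf{Round}(b)$ be the least bracket $b'\ge b$ that is either $\top$ or $\mathrm{in}(x)$ for a leaf $x$. Put
$$
\mathsf{Prog}(v,b)=\begin{cases}\mathsf{Round}(\mathsf{Step}_{\mathcal P(v)}(b))&\text{if }v\in X,\\ \mathsf{Step}_{\mathcal P(v)}(b)&\text{otherwise.}\end{cases}
$$
Each $\mathsf{Step}_p$ collapses disjoint intervals to one of their endpoints and fixes everything else. So all these maps are monotone. They also fix $\top$.

**Definition 4.** An edge $(v,w)$ is *progressive* for $\rho:V\to\mathbb B(U)$ if $\rho(v)\ge\mathsf{Prog}(v,\rho(w))$. The map $\rho$ is a *bracket measure* if every vertex of $\Diamond$ has a progressive outgoing edge and all edges leaving vertices of $\square$ are progressive.

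A vertex $v$ that violates its condition can be *lifted*. This raises $\rho(v)$ to the minimum (for $\Diamond$) or maximum (for $\square$) of $\mathsf{Prog}(v,\rho(w))$ over its successors $w$. By monotonicity there is a least bracket measure. Lifting in any order, starting from any map below it, stays below it and ends at it.

**Lemma 5.** For every bracket measure $\rho$, the set $D=\{v:\rho(v)\ne\top\}$ is a $\Diamond$-dominion. Any choice of progressive edges for $\Diamond$ wins on it.

*Proof.* Since $\mathsf{Prog}(v,\top)=\top$, progressive edges do not leave $D$. It suffices to show that they form no odd cycle in $D$. Suppose they form one, with least priority $2i-1$, and put $c=\mathsf{Step}_{2i}$.

We claim that $c(\mathsf{Step}_p(b))\ge c(b)$ for all $p\ge2i-1$. For odd $p$ this holds because $\mathsf{Step}_p(b)\ge b$. For even $p$, the map $\mathsf{Step}_p$ moves $b$ only within the span of a node of depth at least $i$, and $c$ is constant on such a span.

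Each edge $(v,w)$ of the cycle therefore satisfies
$$c(\rho(v))\ \ge\ c(\mathsf{Prog}(v,\rho(w)))\ \ge\ c(\mathsf{Step}_{\mathcal P(v)}(\rho(w)))\ \ge\ c(\rho(w)).$$
Going round the cycle, all these values equal a single bracket $b^*$.

A bracket $b$ lies in the span of some node of depth $i$ if and only if $c(b)$ does. At a vertex of priority $2i-1$, the value of $\mathsf{Step}$ lies in no such span, so neither does $b^*$. But the cycle also contains a vertex of $X$. There the value of $\mathsf{Prog}$ is not $\top$, so it is $\mathrm{in}(x)$ for a leaf $x$, and it lies in the span of $x|_i$. This is a contradiction. ∎

**Lemma 6.** Let $D$ be a $\Diamond$-dominion, and let $U$ be $|D\cap X|$-universal. Then the least bracket measure does not take the value $\top$ on $D$.

*Proof.* We may assume $D\neq\emptyset$. Fix a strategy witnessing that $D$ is a dominion. The edges it allows within $D$ form no odd cycle, so Proposition 2 gives a map $\mu:D\to\mathbb N^h$.

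Let $T^*$ be the tree of all prefixes of the values of $\mu$, and put $\beta(v)=\mathrm{in}(\mu(v))\in\mathbb B(T^*)$. Every allowed edge $(v,w)$ satisfies
$$\mathsf{Step}_{\mathcal P(v)}(\beta(w))\le\beta(v).\tag{1}$$
Indeed, for $i=\lceil\mathcal P(v)/2\rceil$, the left side is $\mathrm{in}(\mu(w)|_i)$ if $\mathcal P(v)$ is even and $\mathrm{out}(\mu(w)|_i)$ if it is odd. By Proposition 2 it is in both cases at most $\mathrm{in}(\mu(v)|_i)\le\beta(v)$.

Let $T\subseteq T^*$ consist of the root and the prefixes of $\mu(v)$ for $v\in D\cap X$. For $b\in\mathbb B(T^*)$, let $\lfloor b\rfloor$ be the greatest element of $\mathbb B(T)$ that is at most $b$. It exists because $\bot\in\mathbb B(T)$.

The map $\mathsf{Step}_p$ sends a bracket of $x$ to a bracket of a prefix of $x$, so it maps $\mathbb B(T)$ into itself. By monotonicity and (1), $\mathsf{Step}_{\mathcal P(v)}(\lfloor\beta(w)\rfloor)$ is an element of $\mathbb B(T)$ that is at most $\beta(v)$. Hence
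$$\mathsf{Step}_{\mathcal P(v)}(\lfloor\beta(w)\rfloor)\le\lfloor\beta(v)\rfloor.\tag{2}$$

Either $T$ is just the root, or it is a tree of height $h$ with at most $|D\cap X|$ leaves. In both cases it embeds in $U$. The induced map $\varphi:\mathbb B(T)\to\mathbb B(U)$ preserves order, depths and prefixes, so it commutes with every $\mathsf{Step}_p$.

Put $\rho(v)=\varphi(\lfloor\beta(v)\rfloor)\ne\top$ on $D$, and $\rho(v)=\top$ elsewhere. By (2), allowed edges leaving $D\setminus X$ are progressive. For $v\in D\cap X$ we have $\lfloor\beta(v)\rfloor=\beta(v)$, so $\rho(v)=\mathrm{in}(x)$ for a leaf $x$. Inequality (2) therefore survives rounding. Thus $\rho$ is a bracket measure, and the least one lies below it. ∎

The two lemmata give the following.

**Theorem 7.** If $X$ is a transversal and $U$ is $|X|$-universal, then the least bracket measure takes the value $\top$ exactly on $\mathsf{Win}_\square(G)$.

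**Example 8.** Take a cycle of length $2k\ge4$ whose priorities alternate between 1 and 2. Let $X$ consist of one vertex $v$ of priority 1. A tree with a single leaf $x$ suffices, and its brackets are $\bot<\mathrm{in}(x)<\mathrm{out}(x)<\top$. First $v$ and its predecessor rise to $\mathrm{in}(x)$. The other vertices then rise to $\mathrm{out}(x)$, after which $v$ rises to $\top$. Four values suffice for every $k$.

## 4 Strategy construction for player $\square$

Lemma 5 provides a strategy for $\Diamond$. For $\square$ it is not enough to follow the edge that caused a lift to $\top$, as an example in [11] shows. The solution in [11] reads a move off a saturated tuple of counters, and our measures have no such counters.

We hold back the lifts at priority 0 instead. This reveals the region of $\square$ in layers, none of which contains priority 0. Holding back lifts goes back to Schewe's treatment of three priorities [19], and the layers are those of Zielonka's algorithm [21]. What we need is that a single increasing sequence of bracket measures finds all the layers.

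Vertices of priority 0 lie on no odd cycle, so we remove them from $X$. For a subgame $G\cap R$, let $R^\circ$ be the game obtained from it by replacing the outgoing edges of each vertex of priority 0 with a self-loop. Then $X\cap R$ is a transversal of $R^\circ$. Let $\rho_R$ be the least bracket measure of $R^\circ$.

**Lemma 9.** Let $U$ be $|X|$-universal. Put $S=\{v\in R:\rho_R(v)=\top\}$, and let $A$ be the $\square$-attractor of $S$ in $G\cap R$.

(a) $S$ is a $\square$-dominion of $G\cap R$ and contains no priority 0.

(b) If $S=\emptyset$, then $\rho_R$ is a bracket measure of $G\cap R$.

(c) $\rho_R\le\rho_{R\setminus A}$ on $R\setminus A$.

*Proof.* (a) By Theorem 7, $S=\mathsf{Win}_\square(R^\circ)$. It contains no vertex of priority 0, so its vertices have the same outgoing edges in $R^\circ$ and in $G\cap R$.

(b) We have $\mathsf{Step}_0(b)=\bot$ for all $b\ne\top$. Hence all original edges leaving priority 0 are progressive.

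(c) Extend $\rho_{R\setminus A}$ by $\top$ on $A$. No vertex of $\square$ in $R\setminus A$ has an edge into $A$, so the extension is a bracket measure of $R^\circ$. It therefore lies above $\rho_R$. ∎

## 5 The extended lifting algorithm

Fix a transversal $X$ and an $|X|$-universal tree $U$ of height $h=\lfloor d/2\rfloor$. The initial call is $\mathrm{Solve}(G,h)$. The strategy $\sigma$ of $\square$ is a global variable.

**Algorithm 1.** $\mathrm{Solve}(G,j)$, for a game $G$ with priorities in $\{0,\dots,2j\}$. Measures take values in $\mathbb B(U_j)$. The transversal consists of the vertices of $X$ that lie in $G$ and have nonzero priority.

1. Let $R$ be the vertex set of $G$, and set $\rho(v)=\bot$ for all $v\in R$.
2. Lift vertices of nonzero priority in $G\cap R$, in any order, for as long as possible.
3. Let $S=\{v\in R:\rho(v)=\top\}$. If $S=\emptyset$, return $R$ and $\rho$.
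4. Let $B$ be the $\square$-attractor, in $G\cap S$, of the vertices of priority 1. Define $\sigma$ on $B$ by the attractor strategy, with arbitrary moves inside $S$ at priority 1.
5. If $S\ne B$, call $\mathrm{Solve}(H,j-1)$, where $H$ is $G\cap(S\setminus B)$ with all priorities lowered by 2.
6. Let $A$ be the $\square$-attractor of $S$ in $G\cap R$. Define $\sigma$ on $A\setminus S$ by the attractor strategy.
7. Remove $A$ from $R$, keep $\rho$ on the remaining vertices, and go to step 2.

Unlike the algorithm of [11], this one lifts some vertices again, over shallower trees. It never computes a measure for $\square$.

### 5.1 Correctness

**Proposition 10.** For $j\ge1$, $\mathrm{Solve}(G,j)$ returns $R=\mathsf{Win}_\Diamond(G)$. The progressive edges within $R$ give a winning strategy for $\Diamond$, and $\sigma$ is winning for $\square$ on all other vertices.

*Proof.* We use induction on $j$. The following hold whenever step 2 is entered.

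- (I) $V\setminus R$ is a $\square$-dominion, won by $\sigma$, and equal to its own $\square$-attractor.
- (II) $\rho\le\rho_R$ on $R$.

Both are true initially. The lifts in step 2 are lifts in $R^\circ$, and the self-loops of $R^\circ$ at priority 0 are progressive. By (II), step 2 therefore ends with $\rho=\rho_R$.

Suppose $S=\emptyset$. By Lemmata 9(b) and 5, the progressive edges win all of $G\cap R$ for $\Diamond$. By (I) and Lemma 1(a) they win $R$ in $G$. Together with (I), this is the claim.

Suppose $S\neq\emptyset$. By Lemma 9(a), $G\cap S$ is a $\square$-paradise without priority 0. By Lemma 1(a), $G\cap(S\setminus B)$ has no nonempty $\Diamond$-dominion, so it is a $\square$-paradise too. Its priorities lie in $\{2,\dots,2j\}$. For $j=1$ it must therefore be empty. For $j>1$, the induction hypothesis shows that after step 5 the strategy $\sigma$ wins all of it.

By Lemma 1(c), $\sigma$ now wins all of $G\cap S$. Player $\Diamond$ cannot leave $S$ in $G\cap R$. Two applications of Lemma 1(b) show that $\sigma$ wins $A$ in $G\cap R$, and then $(V\setminus R)\cup A$ in $G$.

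In $R\setminus A$, every vertex of $\Diamond$ keeps a successor and no vertex of $\square$ has an edge leaving the set. So (I) is restored, and Lemma 9(c) restores (II). Since $R$ shrinks in every iteration, the algorithm terminates. ∎

### 5.2 Running time

Assume that comparisons, $\mathsf{Step}$ and $\mathsf{Round}$ take $O(d)$ time. This holds for $U(r,h)$ if nodes are stored as sequences and ranks are read from a table of size $2^{r+1}$. To round $\mathrm{in}(x)$, pad $x$ with ones. To round $\mathrm{out}(x)$, take the longest prefix of $x$ that has a next sibling, move to that sibling and pad with ones. If there is no such prefix, the result is $\top$.

For each $j$, the calls with parameter $j$ work on disjoint sets of vertices. Within such a call, the value of a vertex rises fewer than $2|U_j|$ times.

We flag the progressive edges, count them at each vertex, and keep a list of the vertices that can be lifted. A lift then costs $O(d)$ per incident edge. The set $S$ is collected as vertices reach $\top$. For the attractors in step 6, we keep the number of remaining successors of each vertex throughout the call. Then steps 3–7 handle each edge a constant number of times per call, apart from the recursion.

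The total time is $O(dm\sum_{j=1}^h|U_j|)$. Taking $U=U(\lfloor\lg f\rfloor,h)$ and applying Lemma 3 gives the following.

**Theorem 11.** Let $G$ have priorities in $\{0,\dots,d-1\}$, and put $h=\lfloor d/2\rfloor$. Given a transversal with at most $f$ vertices, where $2\le f\le n$, both winning regions and winning strategies for both players can be computed in polynomial space and in time
$$O\left(d\,m\,f\binom{\lfloor\lg f\rfloor+h+1}{h-1}\right).$$
For fixed $d$ this is $O(mf\log^{h-1}f)$.

**Example 12.** The following is the part won by $\square$ in the running example of [11]. Player $\square$ owns vertices $a,b,c$ with priorities $2,0,1$. The edges are $a\to b$, $a\to c$, $b\to c$ and $c\to a$. Take $X=\{c\}$. Step 2 raises $a$ and $c$ to $\top$, while $b$ stays at $\bot$. Step 4 then chooses $a\to c$, and $b$ is attracted afterwards. The losing move $a\to b$ is never considered.

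**Corollary 13.** Let $d$ be fixed and $2\le k\le n$. If one of the players owns at most $k$ vertices with more than one successor, then both regions and both strategies can be computed in $O(mk\log^{\lceil d/2\rceil-1}k)$ time.

*Proof.* Passing to the dual game if necessary, assume that the player is $\Diamond$. The height needed is then at most $\lceil d/2\rceil$. Let $X$ be the set of her vertices with more than one successor.

For each odd $p$, compute the strongly connected components of the graph on the vertices outside $X$ of priority at least $p$. Keep those that contain a cycle through priority $p$. Each is a $\square$-dominion: $\Diamond$ has no choice in it, and $\square$ can keep returning to a fixed vertex of priority $p$ along shortest paths.

Any two kept components are nested or disjoint, so the maximal ones give a strategy on their union. Remove the $\square$-attractor of this union. All this takes $O(dm)$ time. In the remaining game every odd cycle meets $X$. Apply Theorem 11 and Lemma 1(a,b). ∎

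## 6 Finding a small transversal

We now compute a transversal of size close to $\tau_\square$, in time comparable to the lifting itself. The method combines weight doubling, as in Clarkson [5] and Brönnimann and Goodrich [1], with region growing, as used for feedback sets by Leighton and Rao [16], Seymour [20] and Even et al. [9].

**Proposition 14.** Let $\bar\tau=\max\{1,\tau_\square\}$. A transversal of size $O(d\bar\tau\log^3n)$ can be computed deterministically in $O(m(d+\log n)\,d\bar\tau\log^3n)$ time.

*Proof.* Start with $X=\emptyset$ and weight $w(v)=1$ for all $v$. For an odd $p$, let $G_p$ be the graph on the vertices outside the current $X$ of priority at least $p$.

While $X$ is not a transversal, find a vertex $t$ of odd priority $p$ that lies on a cycle of $G_p$. Let $K$ be its strongly connected component in $G_p$, and compute a lightest cycle through $t$ in $K$. This cycle is odd. If its weight is less than $n$, double the weights of its vertices. Otherwise make a cut, as described below.

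*The number of doublings.* All weights stay below $2n$. Let $y$ attain $\tau_\square$. The sum $\sum_vy_v\lg w(v)$ starts at 0, grows by at least 1 with each doubling, and never exceeds $\tau_\square\lg(2n)$. So there are at most $\tau_\square\lg(2n)$ doublings. Each adds less than $n$ to the total weight, and therefore at all times
$$w(V)\le n\,(1+\tau_\square\lg(2n)).\tag{3}$$

*Making a cut.* Suppose every cycle through $t$ in $K$ has weight at least $n$. For $v\in K$, let $\delta(v)$ be the least weight of a path in $K$ from $t$ to $v$, not counting $v$ itself. For integers $0\le s\le M=\lfloor n/2\rfloor$, put
$$I_s=\{v\in K:\delta(v)+w(v)\le s\},\qquad C_s=\{v\in K:\delta(v)\le s<\delta(v)+w(v)\}.$$
Then $t\in I_s\cup C_s$, and every edge of $K$ leaving $I_s$ ends in $C_s$. Define the same sets for the reversed graph.

No vertex $v\ne t$ lies in $I_M$ for both directions. Otherwise there would be a closed walk, and hence a cycle, through $t$ of weight at most $2M-w(t)-w(v)<n$. So in one direction $|I_M|\le\lfloor(|K|+1)/2\rfloor$, and we use that direction. If $|K|=1$, then $w(t)\ge n$ and $I_M=\emptyset$. In all cases
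$$|I_s|\le\tfrac23|K|\qquad(0\le s\le M).\tag{4}$$
Since $K$ is strongly connected, it follows that every $C_s$ is nonempty.

Put $a_s=|C_0|+\dots+|C_s|$. A vertex $v$ lies in at most $w(v)$ of these sets, and only if $\delta(v)\le s$. Hence $a_s\le w(I_s\cup C_s)$.

We also have $a_0\ge1$, $a_M\le n^2$, and $|C_s|/a_s\le\ln(a_s/a_{s-1})$ for $s\ge1$. Thus $\sum_{s=0}^M|C_s|/a_s\le1+2\ln n$. Choose $s$ to minimise $|C_s|/a_s$. As $M+1>n/2$,
$$|C_s|\le\frac{2+4\ln n}{n}\;w(I_s\cup C_s).\tag{5}$$
The cut adds $C_s$ to $X$.

*The size of $X$.* A vertex belongs to the chosen $C_s$ at most once. Suppose it belongs to the chosen $I_s$ in a cut for priority $p$. After the cut, its component in $G_p$ is contained in $I_s$. Components never grow, so by (4) this happens at most $\log_{3/2}n$ times for each $p$. Weights never decrease, so summing (5) over all cuts and using (3) for the final weights gives
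$$|X|\le\frac{2+4\ln n}{n}\,(1+d\log_{3/2}n)\,w(V)=O(d\bar\tau\log^3n).$$

*Time.* Every iteration is a doubling or enlarges $X$, so there are $O(d\bar\tau\log^3n)$ iterations. Each needs at most $d$ decompositions into components and two runs of Dijkstra's algorithm. All sizes $|C_s|$ can be found by prefix sums in $O(n)$ time. An iteration therefore takes $O(m(d+\log n))$ time. ∎

**Theorem 15.** For fixed $d$, both winning regions and winning strategies for both players can be computed deterministically, without knowing $\tau$, in time
$$O\big(m\,\tau\log^{\lceil d/2\rceil+3}n\big).$$
For $d=o(\log n)$ the time is $m\,\tau\,n^{o(1)}$.

*Proof.* Apply Proposition 14 followed by Theorem 11. Do this for $G$ and for its dual, alternating single steps, and stop as soon as either computation has finished. Each computation alone yields both strategies.

The odd cycles of the dual are the even cycles of $G$. One of the two computations therefore finds a transversal of size $O(d\tau\log^3n)$ and uses a tree of height $h\le\lceil d/2\rceil$. For fixed $d$, its two stages take $O(m\tau\log^4n)$ and $O(m\tau\log^{h+2}n)$ time. For $d=o(\log n)$, the binomial coefficient in Theorem 11 is $n^{o(1)}$. ∎

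## 7 Saving one level in the worst case

With $X=V$, Theorem 11 replaces the height $\lceil d/2\rceil$ of the dual run by $\lfloor d/2\rfloor$. As in [11], this helps only for odd $d$. For even $d$ we save a level by searching for dominions of doubling size, a device from [3, 4] that builds on [15].

**Theorem 16.** For fixed $d\ge3$, both winning regions and winning strategies for both players can be computed in $O(mn\log^{\lceil d/2\rceil-2}n)$ time. For $d=4$ this is $O(mn)$.

*Proof.* For odd $d$, apply Theorem 11 with $X=V$. Let $d=2h\ge4$. Replace $G$ by its dual, so that the priorities lie in $\{1,\dots,2h\}$. Start with $R=V$ and repeat the following round.

Remove from $G\cap R$ the $\square$-attractor of priority 1, and lower the remaining priorities by 2. Call the resulting game $H$. For $r=0,1,\dots,\lfloor\lg n\rfloor$, compute the least bracket measure of $H$ over $U(r,h-1)$, with all vertices in the transversal. Stop at the first $r$ for which the set $D$ of vertices with values other than $\top$ is nonempty.

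If there is such an $r$, then $D$ is a $\Diamond$-dominion of $G\cap R$ with a known strategy, by Lemmata 5 and 1(a). Remove its $\Diamond$-attractor from $R$, recording the attractor strategy. By Lemma 1(b), the recorded strategies win all vertices removed so far.

If there is no such $r$, then $H$ is empty or a $\square$-paradise, by Theorem 7. Theorem 11 gives a winning strategy for $\square$ on $H$, using height $h-1$. Lemma 1(c) extends it to $G\cap R$, and by Lemma 1(a) it wins $R$ in $G$. The algorithm then stops.

By Lemma 3, a round that stops at $r$ takes $O(m2^r\log^{h-2}n)$ time. It removes at least $2^r$ vertices. This is clear for $r=0$. For $r\ge1$, a dominion with fewer vertices would have been found at $r-1$, by Lemma 6. So these rounds take $O(mn\log^{h-2}n)$ time together, and the last round obeys the same bound. ∎

## 8 Conclusions and Future Work

We have extended the theorem of Gazda and Willemse in two ways.

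1. Both strategies can be derived from one player's measures over any universal tree, and the tree need only be universal for the size of a transversal. For fixed $d$, the resulting time is $m\tau$ up to logarithmic factors.
2. For fixed $d\ge3$, both strategies can be computed in $O(mn\log^{\lceil d/2\rceil-2}n)$ time in every game.

For fixed $d$, a game can need time close to $mn$ only if both $\tau_\square$ and $\tau_\Diamond$ are close to $n$. Whether sparse games of that kind can be solved in truly subquadratic time remains open, even for two priorities.
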